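# How Hard Is It to Find the Simplest Classifier Ensemble? Exact Complexity and Approximation Thresholds for Decision Bireducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study correct ensembles of decision bireducts, in which each of the $n$ objects of a decision table is covered by more than half of the components. Ślęzak and Stawicki proved that finding the simplest such ensemble is NP-hard. We show that the problem is $\mathrm{FP}^{\mathrm{NP}}$-complete when multiplicities of components are written in binary. We then consider the two leading criteria of simplicity. The largest number of attributes in a component can be approximated within $15\ln n$, while ratio $c\ln n$ is NP-hard for some $c>0$. If the optimal value of that number is bounded by a constant, then the number of components attaining it can be approximated within $O(\sqrt n)$, while ratio $n^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon>0$. All lower bounds hold for binary attributes. Completeness holds with two decision classes, and the two inapproximability results hold with three.

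**Keywords:** Decision bireducts · Classifier ensembles · Decision model simplification · $\mathrm{FP}^{\mathrm{NP}}$-completeness · Hardness of approximation

## 1 Introduction

Voting allows a collection of very simple classifiers to describe data that none of them fits alone. Such a model stays readable only if its components use few attributes and there are not too many of them. It is therefore natural to ask how close to the simplest ensemble an efficient algorithm can get.

In the theory of rough sets, the components can be represented by decision bireducts [21, 23], which pair a subset of attributes with the objects that it classifies properly. Their ensembles have been used, for instance, to rank attributes [14]. Ślęzak and Stawicki [22] called an ensemble correct if every object is covered by a strict majority of its components. They ordered ensembles lexicographically by the cardinalities of their attribute subsets, and proved that finding the simplest correct one is NP-hard. Their reduction starts from minimum dominating set. It provides neither an upper bound on the complexity nor an approximation guarantee, and we know of no later work that settles these questions.

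Related results concern other models. Nock [19] proved NP-hardness of minimizing decision committees and weighted votes of trees. Komusiewicz et al. [15] gave exact algorithms and lower bounds for tree ensembles. Amaldi and Kann [2] studied the hardness of approximately minimizing the number of nonzero variables in linear systems. On the positive side, Grønlund et al. [12] used discrepancy minimization to sparsify weighted votes. Their matching lower bound concerns the existence of sparse votes, rather than the difficulty of finding those that exist.

In this paper we determine the complexity of the problem posed in [22]. With multiplicities written in binary, it is complete for $\mathrm{FP}^{\mathrm{NP}}$, the class of functions computable in polynomial time with an NP oracle. We also locate, assuming $\mathrm P\ne\mathrm{NP}$, the approximation thresholds of the first two quantities that the order compares. For a table with $n$ objects, the threshold for the largest cardinality is $\Theta(\log n)$. On tables where the optimal largest cardinality is bounded by a constant, the threshold for the number of largest components is $\sqrt n$, up to a factor $n^{\varepsilon}$. Both approximation lower bounds use three decision classes.

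Section 2 relates bireducts to classifiers. Section 3 recalls correct ensembles and shows how they express linear inequalities. Section 4 discusses simplicity and the representation of optimal ensembles. Section 5 states and proves the main theorem, and Sect. 6 closes with open questions.

## 2 Decision Bireducts

A decision table $\mathbb A=(U,A\cup\{d\})$ consists of finite sets of objects $U$ and attributes $A$, together with a decision $d$. The attributes and the decision are functions on $U$. We put $n=|U|$. For $B\subseteq A$, the *$B$-class* $[u]_B$ is the set of objects that agree with $u$ on $B$. We write $B\Rightarrow_X d$ if any two objects of $X$ in the same $B$-class have the same decision.

**Definition 1** ([21, 23]). *A pair $(X,B)$ is a decision bireduct if $B\Rightarrow_X d$, and this fails whenever $B$ is replaced by a proper subset or $X$ by a proper superset.*

A *classifier over $B$* assigns a decision value to each $B$-class. It *covers* the objects whose decisions it predicts properly.

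**Lemma 1.** *For every bireduct $(X,B)$, some classifier over $B$ covers exactly $X$. Conversely, if a classifier over $B$ covers $X$, then a bireduct $(X',B')$ with $X'\supseteq X$ and $B'\subseteq B$ can be found in polynomial time.*

*Proof.* Give each $B$-class the common decision of its members in $X$, or any decision if it has none. The covered set contains $X$, so it equals $X$ by maximality.

For the converse, we have $B\Rightarrow_X d$. Shrink $B$ to a minimal $B'$ with $B'\Rightarrow_X d$, and then enlarge $X$ to a maximal $X'$ with $B'\Rightarrow_{X'}d$. Enlarging $X$ cannot make an attribute of $B'$ redundant. $\square$

## 3 Bireduct Ensembles

An *ensemble* is a finite multiset of bireducts. Repetitions are part of the model: the proof in [22] uses many copies of one attribute-free bireduct. The *margin* of an ensemble at $u$ is the number of components that cover $u$ minus the number of those that do not.

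**Definition 2** ([22]). *An ensemble is correct if its margin is positive at every object.*

We use the same terms for multisets of classifiers. A correct ensemble exists exactly when the table is *consistent*, i.e., $A\Rightarrow_U d$. Indeed, a consistent table has a classifier covering $U$, whereas two indiscernible objects with different decisions are never covered together. Inputs to our problems are assumed to be consistent and to have at least two decision classes.

Throughout, $\mathbb N$ contains $0$, $\|\cdot\|$ denotes the $\ell_1$ norm, and vector inequalities are coordinatewise. The next lemma shows that three decision classes suffice to express any system of strict homogeneous inequalities over $\mathbb N$.

**Lemma 2.** *Let $G$ be an integer $\rho\times r$ matrix with entries in $[-W,W]$, where $W\ge1$ is an integer. In time polynomial in $\rho,r,W$ one can build a possibly inconsistent table with binary attributes, three decision classes and $6W\rho$ objects, such that:*

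1. *If $x\in\mathbb N^r$ and $Gx>0$, then there is a correct ensemble of $6W\|x\|$ one-attribute classifiers.*
2. *If a correct ensemble consists of $\ell$ one-attribute classifiers and any number of attribute-free ones, then $Gx>0$ for some $x\in\mathbb N^r$ with $\|x\|=\ell$.*

*Proof.* For $s,s'\in\{0,\dots,2W-1\}$, put $S_{is,js'}=1$ if $(s+s')\bmod 2W<W+G_{ij}$, and $S_{is,js'}=-1$ otherwise. Summing over either $s$ or $s'$ gives $2G_{ij}$. The objects are the triples $(i,s,p)$ with $p\in\mathbb Z_3$, and the decision is $p$. Attribute $a_{j,s',p'}$ equals $1$ on $(i,s,p)$ if $p=p'$ and $S_{is,js'}=1$. Otherwise it equals $0$.

For the first claim take, for all $j,s',p'$, exactly $x_j$ copies of the classifier "if $a_{j,s',p'}=1$ then $p'$, else $p'+1$". On $(i,s,p)$, this classifier is right when $p'=p-1$ and wrong when $p'=p+1$. When $p'=p$, it contributes $S_{is,js'}$ to the margin. The total margin is thus $2(Gx)_i>0$.

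For the second claim, let $x_j$ count the components that use an attribute with first index $j$. Consider the three objects $(i,s,\cdot)$. A classifier over $\{a_{j,s',p'}\}$ covers at most two of them, and at most one if $S_{is,js'}=-1$. So it contributes at most $S_{is,js'}$ to the sum of their margins. An attribute-free classifier contributes $-1$. Summing over $s$ gives $0<2(Gx)_i$. $\square$

## 4 Ensemble Simplicity

Let $c_k(\mathcal B)$ be the number of components of $\mathcal B$ with exactly $k$ attributes. In [22], ensembles are compared by sorting their cardinalities in descending order and looking for the first difference. The following form is equivalent.

**Definition 3.** *An ensemble $\mathcal B$ is simpler than $\mathcal C$ if $c_k(\mathcal B)<c_k(\mathcal C)$ for the largest $k$ at which these counts differ. The width of $\mathcal B$ is the largest $k$ with $c_k(\mathcal B)>0$. Its load is $c_k(\mathcal B)$ for that $k$.*

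Thus the order compares widths first and loads second. It well-orders the vectors of counts, so a simplest correct ensemble exists. We denote its width and load by $w(\mathbb A)$ and $\ell(\mathbb A)$. Both are at least $1$.

By Lemma 1, a correct ensemble of classifiers can be turned into a correct ensemble of bireducts that is at least as simple. We use this without further mention.

We represent an ensemble by its distinct components and their multiplicities in binary. Section 5.1 will show that listing all copies may require superpolynomial space. The binary representation does not have this drawback. The first half of the proof below is the exchange argument of Eisenbrand and Shmonin [10].

**Lemma 3.** *Let $D=n+|A|+1$. Some simplest correct ensemble has $s=O(D\log D)$ distinct components, each of multiplicity at most $(s+1)!$.*

*Proof.* Choose a simplest correct ensemble with the least $s$. Describe each component by a vector in $\{0,1\}^D$ that indicates its covered objects and its cardinality. If $2^s>(s+1)^D$, then two different sets of distinct components have the same vector sum. After their intersection is removed, they are disjoint and nonempty. Let $t$ be the least multiplicity in the first set. Subtract $t$ from all multiplicities in that set and add $t$ to all in the second. This preserves the margins and the counts $c_k$ but decreases $s$, which is impossible. Hence $s=O(D\log D)$.

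The vector $y$ of multiplicities lies in a polyhedron $\{y\ge0:Sy\ge\mathbf 1\}$, where $S$ has entries $\pm1$. Write $y=v+\sum_i\lambda_i r_i$, where $v$ is a convex combination of vertices, $\lambda_i\ge0$, and the $r_i\ge0$ are integer generators of at most $s$ extreme rays. By Cramer's rule, the entries of $v$ and of suitable $r_i$ are at most $s!$. If some $\lambda_i\ge1$, then $y-r_i$ describes a simpler correct ensemble. So all entries of $y$ are at most $(s+1)!$. $\square$

We also need a fractional relaxation.

**Lemma 4.** *In time polynomial in the size of $\mathbb A$ and in $(|A|+1)^k$, one can decide whether $w=w(\mathbb A)\le k$. If so, one can also find $w$ and nonnegative rational weights on classifiers with at most $w$ attributes, such that all weighted margins are at least $1$ and the classifiers with $w$ attributes have total weight at most $\ell(\mathbb A)$.*

*Proof.* For $j=1,\dots,k$, use variables $y_B,y_{B,E,v}\ge0$, where $|B|\le j$, $E$ is a $B$-class and $v$ is a decision value. Minimize $\sum_{|B|=j}y_B$ subject to
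$$\sum_v y_{B,E,v}=y_B\quad\text{for all }B,E,\qquad\sum_B\bigl(2y_{B,[u]_B,d(u)}-y_B\bigr)\ge1\quad\text{for all }u.$$
A correct ensemble $\mathcal B$ of width at most $j$ gives a feasible solution of value $c_j(\mathcal B)$.

Conversely, take a rational solution. For each $B$ and $E$, cut $[0,y_B)$ into intervals of lengths $y_{B,E,v}$. For fixed $B$, each interval of the common refinement defines a classifier over $B$, which we weight by the length of that interval. All weighted margins are at least $1$, and clearing denominators gives a correct ensemble. Hence the least feasible $j$ is $w$, and an optimal solution for it provides the weights. $\square$

## 5 Main Result

**Definition 4** ([22]). *The Simplest Correct Decision Bireduct Ensemble Problem (SCDBEP) asks, given $\mathbb A$, for a correct ensemble such that no correct ensemble is simpler.*

By $\mathrm{FP}^{\mathrm{NP}}$-completeness we mean two things. A solution can be found in polynomial time with an NP oracle, and every function in $\mathrm{FP}^{\mathrm{NP}}$ can be computed in polynomial time with one call to any solver of the problem.

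**Theorem 1.** *Let multiplicities be written in binary.*

**(a)** *SCDBEP is $\mathrm{FP}^{\mathrm{NP}}$-complete. Hardness holds already for computing $\ell(\mathbb A)$ on tables with binary attributes, two decision classes and $w(\mathbb A)=1$.*

**(b)** *A correct ensemble of width at most $15\ln n\cdot w(\mathbb A)$ can be found in polynomial time. For some constant $c>0$, approximating $w(\mathbb A)$ within $c\ln n$ is NP-hard, even on tables with binary attributes and three decision classes.*

**(c)** *For each fixed $k$, on tables with $w(\mathbb A)\le k$, a correct ensemble of width $w(\mathbb A)$ and load $O(\sqrt n)\cdot\ell(\mathbb A)$ can be found in polynomial time. For every $\varepsilon>0$, approximating $\ell(\mathbb A)$ within $n^{1/2-\varepsilon}$ is NP-hard, even on tables with binary attributes, three decision classes and $w(\mathbb A)=1$.*

Let us outline the ideas before the proof. For (a), we force exponentially large multiplicities, so that the load stores an entire satisfying assignment. For (b), we show that voting resolves conflicts between two decisions with few extra attributes, so the difficulty lies in conflicts among three. For (c), we reduce satisfiability to linear equations whose unsolvability survives small errors, and then magnify the errors with a Hadamard matrix.

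All algorithms and reductions are deterministic. In the reductions we assume that the input is larger than a suitable constant.

### 5.1 Proof of Part (a)

**Membership.** By Lemma 3, some optimal ensemble has a description of polynomial length. Such a description can be verified in polynomial time, since Definition 1 needs to be checked only for single deletions from $B$ and single additions to $X$. Read $(c_{|A|},\dots,c_0)$ as an integer in a base exceeding the bound on the total multiplicity given by Lemma 3. Binary search with an NP oracle finds its least attainable value, and prefix search finds an ensemble attaining it.

**Hardness.** Krentel [16] proved that the following function is $\mathrm{FP}^{\mathrm{NP}}$-complete under one-call reductions: given a formula, return its lexicographically largest satisfying assignment, or report that none exists. We may assume a CNF with nonempty clauses, by placing auxiliary variables last. Let the variables be $\xi_1,\dots,\xi_N$.

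Let $\mathcal F$ consist of the clauses, viewed as sets of literals, and the pairs $\{\xi_i,\neg\xi_i\}$. Give the literals the costs $\gamma_{\xi_i}=2^N$ and $\gamma_{\neg\xi_i}=2^N+2^{N-i}$. Let $\mathrm{OPT}$ be the least cost of a set of literals that meets every member of $\mathcal F$.

Such a set with $N$ elements is a satisfying assignment. If the assignment has binary value $b$, its cost is $(N+1)2^N-1-b$. Any larger set costs at least $(N+1)2^N$. It therefore suffices to compute $\mathrm{OPT}$.

*Step 1: comparisons.* Introduce integer unknowns $y_\lambda,e_\lambda$ for each literal $\lambda$, and unknowns $h_1,\dots,h_{N+1}$, $g$, $p_1,\dots,p_L$, where $L$ is chosen below. Let $Y_j$ be the sum of those $y_\lambda$ for which the binary digit of $\gamma_\lambda$ of weight $2^{N+1-j}$ is $1$. Impose the following comparisons:

1. $0<y_\lambda$ and $0<e_\lambda$ for all $\lambda$, and $\sum_{\lambda\in C}e_\lambda<\sum_{\lambda\in C}y_\lambda$ for all $C\in\mathcal F$.
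2. $h_1+\dots+h_{j-1}+Y_j<h_j$ for all $j$, and $h_1+\dots+h_{N+1}<g$.
3. $g+p_1+\dots+p_{i-1}<p_i$ for all $i$.

By group 1, the set $\{\lambda:y_\lambda\ge2\}$ meets every member of $\mathcal F$. By group 2, the partial sums $H_j=h_1+\dots+h_j$ satisfy $H_j\ge2H_{j-1}+Y_j+1$. Hence
$$g\ \ge\ 2^{N+1}+\sum_\lambda\gamma_\lambda y_\lambda\ \ge\ g^*:=2^{N+1}+\sum_\lambda\gamma_\lambda+\mathrm{OPT}.$$
The value $g^*$ is attained by the following *canonical solution*. Put $e_\lambda=1$, put $y_\lambda=2$ on an optimal set and $y_\lambda=1$ elsewhere, and give the remaining unknowns their least admissible values in order. Note that $g^*\le\Gamma:=(4N+1)2^{N+1}$.

*Step 2: the table.* Make each unknown a binary attribute, and identify an object with the set of attributes equal to $1$ on it. For each comparison $\sum S<\sum T$, add a fresh attribute $z$, an object $S\cup\{z\}$ with decision $-1$, and an object $T\cup\{z\}$ with decision $+1$. Finally, add the object $\{g\}$ with decision $+1$.

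A classifier with at most one attribute predicts either a constant or $\pm(2a-1)$. Given an ensemble of width one, let $x_a$ be the number of components predicting $2a-1$ minus the number predicting $1-2a$. The sum of predictions on $u$ is $2(\sum_{a\in u}x_a-\tau)$ for some $\tau\in\frac12\mathbb Z$, and the load is at least $\|x\|$. Conversely, any integer vector $x$ and any $\tau\in\frac12\mathbb Z$ are realized by $\|x\|$ one-attribute classifiers and suitably many constant ones.

We denote each $x_a$ simply by $a$. Correctness then means that $\tau<g$ and that, for every comparison,
$$\textstyle\sum S+z<\tau<\sum T+z. \tag{1}$$
In particular, all comparisons hold. The canonical solution extends to a correct ensemble by putting $\tau=g^*-\frac12$ and $z=g^*-1-\sum S$. Thus $w(\mathbb A)=1$.

*Step 3: the load.* Let $z_i$ be the fresh attribute of the $i$-th comparison in group 3. In every correct ensemble of width one, induction gives $p_i\ge2^{i-1}(g+1)$. Moreover, (1) and $\tau<g$ give $-z_i\ge1+p_1+\dots+p_{i-1}$. Therefore
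$$\sum_{i=1}^L(|p_i|+|z_i|)\ \ge\ \alpha(g+1)+L,\qquad\text{where }\alpha=2^{L+1}-L-2,$$
with equality for the canonical solution.

Let $r$ be the number of all other attributes, which does not depend on $L$. In the canonical solution their values lie in $[0,g^*]$. Choose the least $L\ge2$ with $2^L>r\Gamma$. Then $L$ is polynomially bounded, $\alpha\ge2^L>r\Gamma$, and
$$\alpha(g^*+1)+L\ \le\ \ell(\mathbb A)\ <\ \alpha(g^*+2)+L.$$
So $g^*=\lfloor(\ell(\mathbb A)-L)/\alpha\rfloor-1$, which determines $\mathrm{OPT}$. $\square$

These tables have polynomial size, yet $\ell(\mathbb A)\ge2^N$. Hence no polynomial-time algorithm, even with an oracle, can always list a simplest ensemble copy by copy.

### 5.2 Proof of Part (b)

**Algorithm.** Write $w=w(\mathbb A)$. Call three objects a *conflict* if their decisions are pairwise different. A set $B$ *splits* a conflict if its objects do not all lie in one $B$-class.

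Suppose that a fraction $\theta$ of the components of an optimal ensemble split a given conflict. Each of the other components covers at most one of its objects. Correctness gives $3\theta+(1-\theta)>3/2$, so $\theta>1/4$.

Consequently, in any nonempty family of conflicts, some component splits more than a quarter of them, and some single attribute splits more than a fraction $1/(4w)$. There are fewer than $n^3$ conflicts. By repeatedly choosing the attribute that splits the most remaining ones, we obtain a set $C$ that splits all conflicts and satisfies $|C|\le\lceil12w\ln n\rceil$. Every $C$-class contains at most two decision values.

Next we order the objects by a halving argument in the spirit of Blum's conversion of trees into decision lists [5]. Suppose that $u_1,\dots,u_{i-1}$ have been chosen. Start with the set $Y$ of the remaining objects and with $D_i=\emptyset$. While some attribute is nonconstant on $Y$, add it to $D_i$ and restrict $Y$ to its least frequent occurring value. Then choose any $u_i\in Y$.

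Each step at least halves $Y$, so $|D_i|\le\log_2n$. The final $Y$ consists of indiscernible objects. By consistency, every $u_j\in[u_i]_{D_i}$ with $j\ge i$ therefore has decision $d(u_i)$.

For each $i$, define two classifiers over $C\cup D_i$. Both predict $d(u_i)$ on $[u_i]_{C\cup D_i}$. Any other class lies in a $C$-class with decision values $v,v'$, possibly equal. There the first classifier predicts $v$ and the second predicts $v'$.

This pair has margin $2$ at $u_i$, at least $0$ at later objects, and at least $-2$ at earlier ones. Take $2^{n-i}$ copies of the $i$-th pair. The margin at $u_j$ is at least
$$2\cdot2^{n-j}-2\sum_{i>j}2^{n-i}=2.$$
The ensemble is correct, and its width is at most $\lceil12w\ln n\rceil+\log_2n\le15w\ln n$.

**Hardness.** A Label Cover instance is a bipartite multigraph with edge set $E$, where $|E|\le N$, and with label set $\{1,\dots,N\}$. Each edge $e=(v,v')$, with $v$ on the left, has a partial map $\pi_e$ on labels. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$. Dinur and Steurer [9, Corollary 1.4] proved that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $(\log_2N)^{-3}$ can. We put $\pi_e(\sigma)=0$ where $\pi_e$ is undefined.

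Our gadget plays the role of the set systems of Lund and Yannakakis [18]. It is built from the powering construction of Alon et al. [1]. Let $r=\lceil\log_2N\rceil$, and let $F$ be a field of characteristic $3$ with $20\cdot3^rN\le|F|<60\cdot3^rN$. Let $\mathrm{Tr}:F\to\mathbb F_3$ be its trace.

Give each vertex $v$ exactly $\deg v$ *clones*, so that there are $2|E|$ clones in total. A *test* is an edge together with one clone of each endpoint. The objects are the tuples $(t,y,z,b)$, where $t$ is a test, $y,z\in F$, and $b\in\mathbb F_3$ is the decision. Thus $n=N^{O(1)}$. For each clone $o$ and label $\sigma$, define an attribute by
$$a_{o,\sigma}(t,y,z,b)=\begin{cases}b+\mathrm{Tr}(y^{\pi_e(\sigma)}z)&\text{if $o$ is the left clone of $t$},\\-\mathrm{Tr}(y^\sigma z)&\text{if $o$ is the right clone of $t$},\\0&\text{otherwise},\end{cases}$$
where $e$ is the edge of $t$ and $y^0=1$.

If a labeling satisfies all edges, select for each clone the attribute given by the label of its vertex. The selected attributes sum to $b$ on every object. Hence $w(\mathbb A)\le2|E|$.

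Now take a negative instance and any $B$ with $|B|\le r|E|/20$. Draw a uniform edge, uniform clones of its endpoints, and uniform $y,z,b$. Let $P$ be the image under $\pi_e$ of the labels that $B$ uses at the left clone. Let $Q$ be the set of labels that $B$ uses at the right clone. Each of the following events has probability at most $1/20$.

1. *The set $B$ has more than $r$ attributes at the two clones.* Each clone occurs with probability $1/|E|$, so Markov's inequality applies.
2. *It has at most $r$ attributes there, and $P\cap Q\ne\emptyset$.* Let every vertex independently choose a random clone and then a random label used by $B$ at that clone, or any label if there is none. The expected fraction of satisfied edges is at least $r^{-2}$ times the probability of this event. That probability is thus at most $r^2(\log_2N)^{-3}\le1/20$.
3. *It has at most $r$ attributes there, and the powers $y^j$, $j\in P\cup Q$, are linearly dependent over $\mathbb F_3$.* There are fewer than $3^r$ nontrivial combinations, and each has at most $N$ roots.

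These events depend only on $t$ and $y$. Outside them, the vector $(\mathrm{Tr}(y^jz))_{j\in P\cup Q}$ is uniform, and it stays uniform when $b$ is added to the coordinates in $P$. Since $P$ and $Q$ are disjoint, this shifted vector determines all attributes in $B$. Their values are therefore independent of $b$.

It follows that any classifier over $B$ is right with probability at most $\frac13+\frac3{20}<\frac12$. But for every distribution on objects, a correct ensemble has a component that is right with probability above $\frac12$. So every correct ensemble has width greater than $r|E|/20$.

Finally, replace each attribute by the indicators of its values $1$ and $2$. The upper bound becomes $4|E|$ and the lower bound is preserved. The gap is $r/80\ge c\ln n$ for an absolute constant $c>0$. An inconsistent table can arise only from a negative instance, which is then recognized directly. $\square$

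The algorithm also explains the role of the third decision class.

**Corollary 1.** *For tables with two decision classes, $w(\mathbb A)\le\log_2n$, and $w(\mathbb A)$ is computable in quasi-polynomial time.*

*Proof.* There are no conflicts, so $C=\emptyset$ in the algorithm. Now apply Lemma 4 with $k=\lfloor\log_2n\rfloor$. $\square$

Thus the hardness in (b) cannot hold for two classes unless NP has quasi-polynomial algorithms.

### 5.3 Proof of Part (c)

**Algorithm.** As in [12], we round a weighted vote by discrepancy minimization. Bansal and Spencer [3] gave a deterministic polynomial-time algorithm that, for a $0/1$ matrix $Z$ with $m$ rows and at most $m$ columns, finds a $\pm1$ vector $\chi$ with $\|Z\chi\|_\infty\le C_0\sqrt m$. Here $C_0$ is an absolute constant.

By the standard method of [17], this rounds any rational $y\ge0$, for any number of columns, to an integer vector $y'\ge0$ with
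$$\|Z(y-y')\|_\infty\le D:=1+C_0\sqrt m.$$
Indeed, first move the noninteger coordinates along kernel vectors of $Z$, freezing each when it becomes an integer, until at most $m$ remain. Truncate these to $\lceil\log_2m\rceil$ fractional binary digits, which causes error at most $1$. Then process the digits from last to first. For digit $i$, find $\chi$ for the columns in which that digit is $1$, and add $2^{-i}\chi$.

Apply this to the weights from Lemma 4, multiplied by $\Gamma=\lfloor3D\rfloor+1$. Use $m=n+2$ rows. They indicate the classifiers covering each object, all classifiers, and the classifiers with $w(\mathbb A)$ attributes. After rounding, all margins are at least $\Gamma-3D>0$. The load is at most $\Gamma\ell(\mathbb A)+D=O(\sqrt n)\cdot\ell(\mathbb A)$.

**Hashing.** For the lower bound we use the expanders of Guruswami, Umans and Vadhan. Let $q$ and $h$ be powers of two. Identify $f\in\mathbb F_2^N$ with a polynomial over $\mathbb F_q$ of degree less than $N$. Fix an irreducible polynomial $E$ of degree $N$ over $\mathbb F_q$, which can be found deterministically in time polynomial in $N$ and $q$ [20]. For $y\in\mathbb F_q$, put
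$$H_y(f)=\bigl((f^{h^i}\bmod E)(y)\bigr)_{i=0}^{m-1}\in\mathbb F_q^m,\qquad\eta=Nhm/q.$$
By [13, Theorem 3.3], every set $S$ with $|S|\le h^m$ satisfies
$$\mathbb E_y|H_y(S)|\ge(1-\eta)|S|. \tag{2}$$
The maps $H_y$ are additive because $h$ is a power of the characteristic, as observed in [7].

For a real function $\mu$ on a finite set and a map $H$ on that set, the *image* $H\mu$ is given by $(H\mu)(a)=\sum_{H(f)=a}\mu(f)$. Taking images is linear and does not increase the norm. The following consequence of expansion is known [4], and we include its short proof.

**Lemma 5.** *Let $\mu:\mathbb F_2^N\to\mathbb R$ have at most $h^m$ nonzero values. There are decoding maps $D_y:\mathbb F_q^m\to\mathbb F_2^N$ such that*
$$\mathbb E_y\sum_{f:\,D_y(H_y(f))\ne f}|\mu(f)|\le\eta\|\mu\|.$$
*Moreover, $\mathbb E_y\|H_y\mu\|\ge(1-2\eta)\|\mu\|$.*

*Proof.* Order the support by nonincreasing $|\mu|$. Let $D_y(a)$ be its first element mapped to $a$, or $0$ if there is none. By (2), on average at most $\eta j$ of the first $j$ elements are decoded wrongly. The function $|\mu|$ is a nonnegative combination of indicators of such prefixes, which gives the first claim. For the second, $|(H_y\mu)(a)|$ is at least the weight $|\mu|$ of the first preimage of $a$ minus the weights of the others. Sum over $a$ and average. $\square$

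**Equations that withstand errors.** The next lemma is the main step. Replacing an assignment by local weighted lists with consistent images is an idea from lattice reductions [8]; see [11] for recent work in that area. Here we need a gap equal to an arbitrary power of the norm of the solution, and it must persist when the equations hold only approximately.

**Lemma 6.** *Fix an integer $g\ge1$. Given a 3-CNF formula $\varphi$, one can compute in polynomial time a power of two $K\ge|\varphi|$, polynomial in $|\varphi|$, and an integer matrix $M$ whose $r$ columns have norm at most $K$, such that:*

1. *If $\varphi$ is satisfiable, then $Mx=0$ for some $x\in\mathbb N^r$ with $1\le\|x\|\le K$.*
2. *Otherwise, $\|Mx\|\ge\|x\|/K$ for all $x\in\mathbb N^r$ with $\|x\|\le K^g$.*

*Proof.* By padding, assume that $\varphi$ has $N$ variables and $N$ clauses, where $N$ is a sufficiently large power of two. Put $K=N^{40}$, and use the maps $H_y$ with $h=N$, $m=40g$ and $q=N^7$. Then $h^m=K^g$ and $\eta\le1/(6N^4)$.

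A *seed* $s=(y,C)$ consists of $y\in\mathbb F_q$ and a clause $C$. Let
$$J_s(f)=(H_y(f),f|_C)\in\Omega:=\mathbb F_q^m\times\mathbb F_2^3,$$
where $f|_C$ lists the values of the three variables of $C$. There are $N^8$ seeds. The maps $J_s$ are additive, and the decoding claim of Lemma 5 holds for them, with decoders that ignore the last three bits.

Place the variables at the leaves of a complete binary tree. The coordinates of $x$ are divided into *blocks*, each viewed as a function on a finite set:

- For each leaf $i$, there is a block $P_i$ on the set consisting of $0$ and the $i$-th unit vector of $\mathbb F_2^N$.
- For each node $I$ and seeds $s,s'$, there is a block $Q_I^{s,s'}$ on $\Omega^2$.
- For each inner node $I$, there are blocks $P_I^s$ on $\Omega^2$ and $P_I^{s,s'}$ on $\Omega^4$, for all seeds $s,s'$.

The number $k$ of blocks is at most $N^{18}$, and each has size $N^{O(g)}$. The system $Mx=0$ expresses the following conditions, coordinate by coordinate.

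- At a leaf $i$, we have $Q_i^{s,s'}=(J_s,J_{s'})P_i$.
- At an inner node $I$ with children $I_0,I_1$, write the elements of $\Omega^4$ as $(a_0,a_1,a_0',a_1')$. The images of $P_I^{s,s'}$ under the five maps
$$(a_0,a_0'),\quad(a_1,a_1'),\quad(a_0+a_1,\,a_0'+a_1'),\quad(a_0,a_1),\quad(a_0',a_1')$$
equal $Q_{I_0}^{s,s'}$, $Q_{I_1}^{s,s'}$, $Q_I^{s,s'}$, $P_I^s$ and $P_I^{s'}$, respectively.
- At the root $I$, we have $Q_I^{s,s'}(a,a')=0$ whenever the last three bits of $a$ falsify the clause of $s$.
- Any two distinct blocks have the same sum.

There are at most $k^2+7k\le K$ conditions, counting an equality of functions as one. A coordinate of $x$ occurs at most once in each, with coefficient $\pm1$. This bounds the column norms.

Suppose that $f$ satisfies $\varphi$. Let $f_I$ agree with $f$ on the variables below $I$ and be zero elsewhere, so that $f_I=f_{I_0}+f_{I_1}$. Put a single $1$ in each block. Its position is $f_i$ in $P_i$ and $(J_s(f_I),J_{s'}(f_I))$ in $Q_I^{s,s'}$. In the remaining blocks it is given by $a_i=J_s(f_{I_i})$ and $a_i'=J_{s'}(f_{I_i})$. All conditions hold and $\|x\|=k$, which proves the first claim.

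Now let $x\in\mathbb N^r$ with $\|x\|\le K^g$. Put $\Delta=\|Mx\|$, and let $t$ be the largest norm of a block. Every condition holds up to error $\Delta$ in norm. In particular, all block norms lie in $[t-\Delta,t]$. Define
$$\delta_0=\Delta,\qquad\delta_{j+1}=8\delta_j+12\Delta+16\eta t.$$
We claim that each node $I$ at height $j$ has a function $\mu_I:\mathbb F_2^N\to\mathbb N$ with $t-\Delta\le\|\mu_I\|\le t$ and
$$\mathbb E_{s,s'}\bigl\|Q_I^{s,s'}-(J_s,J_{s'})\mu_I\bigr\|\le\delta_j. \tag{3}$$

At a leaf, take $\mu_i=P_i$. Suppose that (3) holds for the children $I_0,I_1$ of $I$. The functions $\mu_{I_i}$ are integer-valued, so their supports have size at most $t\le h^m$. Lemma 5 gives decoders $D_s^0$ and $D_s^1$ for them.

Call $(a_0,a_1,a_0',a_1')$ *good* for $s,s'$ if, for both $i=0,1$, the vectors $D_s^i(a_i)$ and $D_{s'}^i(a_i')$ coincide and are mapped by $(J_s,J_{s'})$ to $(a_i,a_i')$. Let $\beta_{s,s'}$ be the total weight that $P_I^{s,s'}$ gives to tuples that are not good.

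The requirement for a fixed $i$ depends only on $(a_i,a_i')$. It holds for the image of any vector that is decoded properly under both seeds. Under $(J_s,J_{s'})\mu_{I_i}$, its failure therefore has average weight at most $2\eta t$. Passing to $Q_{I_i}^{s,s'}$ adds at most $\delta_j$, and passing to $P_I^{s,s'}$ adds at most $\Delta$. All weights are nonnegative, so the union bound gives
$$\beta:=\mathbb E_{s,s'}\beta_{s,s'}\le2(2\eta t+\delta_j+\Delta).$$

Let $\nu_s$ be the image of $P_I^s$ under $(a_0,a_1)\mapsto D_s^0(a_0)+D_s^1(a_1)$. On a good tuple, this sum equals $D_{s'}^0(a_0')+D_{s'}^1(a_1')$. By additivity, $(J_s,J_{s'})$ maps it to $(a_0+a_1,a_0'+a_1')$. Comparing each function below with the corresponding image of $P_I^{s,s'}$, we obtain
$$\|\nu_s-\nu_{s'}\|\le2\beta_{s,s'}+2\Delta,\qquad\bigl\|Q_I^{s,s'}-(J_s,J_{s'})\nu_s\bigr\|\le2\beta_{s,s'}+2\Delta.$$
By the first inequality, some seed $s_0$ satisfies $\mathbb E_s\|\nu_s-\nu_{s_0}\|\le2\beta+2\Delta$. Put $\mu_I=\nu_{s_0}$, which has the same norm as $P_I^{s_0}$. By the second inequality, the left side of (3) for $I$ is at most $4\beta+4\Delta\le\delta_{j+1}$. This completes the induction.

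The recurrence gives $\delta_j\le3\cdot8^j(\Delta+\eta t)$, and $8^j=N^3$ at the root. If $\varphi$ is unsatisfiable, then every assignment falsifies the clause of a random seed with probability at least $1/N$. The root condition and (3) yield
$$\frac{t-\Delta}{N}\le\Delta+3N^3(\Delta+\eta t).$$
Since $3N^4\eta\le\frac12$, we get $t\le8N^4\Delta$. Hence $\|x\|\le kt\le8N^{22}\Delta\le K\Delta$. $\square$

**Hardness.** Fix an integer $\kappa\ge3$. Apply Lemma 6 with $g=\kappa^2-1$, and put $T=K^g$.

*Step 1: fewer equations.* The matrix $M$ has polynomially many rows, so we can index them by distinct vectors of $\mathbb F_2^K$. Use the maps $H_y$ on $\mathbb F_2^K$, now with $h=K^\kappa$, $m=\kappa$ and $q=K^{\kappa+2}$. Then $\eta=\kappa/K\le\frac14$.

Define $M'$ so that $M'x$ is the concatenation of the images $H_y(Mx)$ over all $y\in\mathbb F_q$. It has $q^{\kappa+1}=K^{\kappa^2+3\kappa+2}$ rows, and its columns have norm at most $W:=qK=K^{\kappa+3}$. Clearly $Mx=0$ implies $M'x=0$.

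If $x\in\mathbb N^r$ and $\|x\|\le T$, then $Mx$ has at most $KT=h^m$ nonzero entries. For unsatisfiable $\varphi$, Lemmas 5 and 6 then give
$$\|M'x\|\ge\frac q2\|Mx\|\ge\|x\|. \tag{4}$$

*Step 2: strict inequalities.* We use a Hadamard matrix as Charikar, Newman and Nikolov [6] did for discrepancy. Let $R=8T$, and take unknowns $x^1,\dots,x^R\in\mathbb N^r$ and $e\in\mathbb N$. The vector $v=(M'x^1,\dots,M'x^R)$ has length $n_0=RK^{\kappa^2+3\kappa+2}$, which is a power of two. Let $\mathsf H$ be the Sylvester matrix of order $n_0$. Its entries are $\pm1$, and $\mathsf H^{\top}\mathsf H=n_0I$. Consider the system
$$e\pm(\mathsf Hv)_i>0\quad(1\le i\le n_0),\qquad2\|x^j\|-e>0\quad(1\le j\le R). \tag{5}$$
It is linear because the unknowns are nonnegative. It has at most $3n_0$ inequalities, with coefficients in $[-W,W]$.

If $\varphi$ is satisfiable, take $e=1$ and let each $x^j$ be the vector from Lemma 6. This solves (5) with total norm at most $2RK$.

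Suppose that $\varphi$ is unsatisfiable and that (5) has a solution of total norm at most $RT/2$. At least $R/2$ of the vectors $x^j$ have norm at most $T$, and so $0<e<2T$. For each of them, (4) gives $\|M'x^j\|\ge\|x^j\|>e/2$. Since $v$ is an integer vector,
$$\sum_iv_i^2\ \ge\ \|v\|\ >\ Re/4\ =\ 2Te\ >\ e^2.$$
On the other hand, (5) gives $n_0\sum_iv_i^2=\sum_i(\mathsf Hv)_i^2<n_0e^2$. This contradiction shows that every solution has norm greater than $RT/2$.

*Step 3: the table.* Apply Lemma 2 to (5). The number of objects is
$$n\le18Wn_0=144\,K^{2\kappa^2+4\kappa+4}.$$
If $\varphi$ is satisfiable, then $w(\mathbb A)=1$ and $\ell(\mathbb A)\le12WRK$. We may therefore reject $\varphi$ directly if the table is inconsistent or has $w(\mathbb A)>1$, which Lemma 4 lets us test in polynomial time. In the remaining case, an unsatisfiable $\varphi$ gives $\ell(\mathbb A)>RT/2$. The gap is
$$\frac{T}{24WK}=\frac{K^{\kappa^2-\kappa-5}}{24}.$$
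The ratio $(\kappa^2-\kappa-5)/(2\kappa^2+4\kappa+4)$ tends to $\frac12$. For a sufficiently large constant $\kappa=\kappa(\varepsilon)$ and all large $K$, the gap thus exceeds $n^{1/2-\varepsilon}$. This completes the proof of Theorem 1. $\square$

In the reductions for (b) and (c), positive instances are witnessed by ensembles with polynomially many components. These two lower bounds therefore do not depend on the binary representation of multiplicities.

## 6 Conclusions

We strengthened the NP-hardness theorem of [22] to $\mathrm{FP}^{\mathrm{NP}}$-completeness, for ensembles with multiplicities written in binary. Assuming $\mathrm P\ne\mathrm{NP}$, we also showed that the best polynomial-time approximation ratio for the width is $\Theta(\log n)$. On tables of bounded optimal width, the best exponent in the ratio for the load is $1/2$. The length of the rules in an ensemble can thus be controlled much more closely than the number of its largest components.

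Several questions remain. The constants in the two bounds for the width do not match. Our lower bound for the load uses three decision classes, and we have not determined the threshold for two. Finally, the algorithm for the width may output exponentially large multiplicities, so it would be useful to know what can be guaranteed when the total number of components is limited as well.
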